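\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem}
\usepackage[capitalize]{cleveref}
\setenumerate{label={\normalfont(\roman*)}, itemsep=0em}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1. }}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\s}{\mathsf s}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}

\title[A J\"orgens--Calabi--Pogorelov theorem for ROT]{A J\"orgens--Calabi--Pogorelov theorem for regularised optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We classify the solutions of the optimality system of regularised quadratic optimal transport when both marginals are the Lebesgue measure on $\R^d$. In every dimension, the potentials are quadratic polynomials. No growth, convexity or continuity is assumed. The result covers the entropy and all sparse regularisations: every entropic solution is Gaussian, and every solution for a power regularisation is a Barenblatt profile. Earlier results treated bounded perturbations of a given quadratic solution, for quadratic regularisation.

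As an application, we show that for continuous densities the regularised plan converges to this profile, after an affine normalisation, locally uniformly on the regular set of the optimal map. For entropic and at most quadratic regularisation, the Jacobian determinant of the regularised map also converges locally uniformly, although the optimal map need not be Lipschitz.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}
This paper concerns the small-scale structure of minimisers of the regularised optimal transport problem
\begin{equation}\label{problem}
\min_{\pi\in\Pi(\lambda,\mu)}\int|x-y|^2\dd\pi+\e^2\int h\Big(\frac{\mathrm d\pi}{\mathrm d(\lambda\otimes\mu)}\Big)\dd(\lambda\otimes\mu).\tag{ROT}
\end{equation}
Here $\lambda,\mu$ are compactly supported probability densities on $\R^d$ and $\Pi(\lambda,\mu)$ is the set of their couplings. The main examples of regularisations are $h_1(z)=z\log z$ and $h_p(z)=(z^p-1)/(p-1)$ for $p>1$. Let $F=(h^*)'$, so that $F(t)=(h')^{-1}(t)$ for $t>h'(0+)$ and $F(t)=0$ otherwise. The minimiser $\pi_\e$ has density $F(\psi_\e/\e^2)$ with respect to $\lambda\otimes\mu$, where
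\[
\psi_\e(x,y)=f_\e(x)+g_\e(y)-|x-y|^2
\]
and the potentials $f_\e,g_\e$ are determined by the marginal constraints. The map $T_\e(x)=x-\frac12\nabla f_\e(x)$ approximates the optimal transport map $T$.

Gvalani and Koch \cite{GK26} proved interior Lipschitz bounds for $T_\e$, uniform in $\e$, when $h=h_p$ with $p\in[1,2]$, the densities are H\"older continuous and $T$ is bi-$C^{1,\alpha}$. They transfer flatness from the macroscopic scale down to the critical length $\e^{2/(d(p-1)+2)}$ through a sequence of affine changes of coordinates. Sharp bounds on the support and global versions followed in \cite{GGK26,GN26a,CKX26}.

We ask what can be seen at the critical length itself. There the regularisation is of unit size, the densities look constant and the boundary is infinitely far away. One is led to the system
\begin{equation}\label{eq:entire}
\int_{\R^d}F(\psi(x,y))\dd y=1\ \text{ for a.e.\ }x,\qquad \int_{\R^d}F(\psi(x,y))\dd x=1\ \text{ for a.e.\ }y,
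\end{equation}
for $\psi(x,y)=f(x)+g(y)-|x-y|^2$ with Borel functions $f,g\colon\R^d\to\R$. We call such a $\psi$ an \emph{entire solution}. The unregularised counterpart of \eqref{eq:entire} is the equation $\det\nabla^2\varphi=1$ on $\R^d$. Its convex solutions are quadratic polynomials by the theorem of J\"orgens, Calabi and Pogorelov \cite{Jor54,Cal58,Pog72}, the basic rigidity result of the Monge--Amp\`ere theory. We prove the corresponding theorem for \eqref{eq:entire}, for the following class of regularisations.

\begin{assumption}\label{ass:h}
The function $h\colon[0,\infty)\to\R$ is continuous, strictly convex, superlinear at $+\infty$ and $C^1$ on $(0,\infty)$. Moreover, for some $C>0$,
\begin{equation}\label{eq:tail}
F(-t)\leq C\big(F(-2t)+t^{-d-1}\big)\qquad\text{for all }t\geq1.
\end{equation}
\end{assumption}

Condition \eqref{eq:tail} is automatic for sparse regularisations, that is, when $h'(0+)>-\infty$. It also holds for the entropy, and whenever $F(-t)$ is comparable to a power of $t$. It only excludes tails which are both heavy and irregular. We do not know whether it can be dropped.

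\begin{theorem}\label{thm:main}
Let $d\geq1$ and let $h$ satisfy Assumption~\ref{ass:h}. Entire solutions exist if and only if
\begin{equation}\label{eq:integrable}
\int_{\R^d}F(-|z|^2)\dd z<\infty.
\end{equation}
In that case, define $\kappa\in\R$ by $\int F(\kappa-|z|^2)\dd z=1$. Up to null sets, the entire solutions are exactly the functions
\begin{equation}\label{eq:model}
\psi(x,y)=\kappa-|Ax-A^{-1}(y-b)|^2,
\end{equation}
where $b\in\R^d$ and $A$ is symmetric and positive definite with $\det A=1$.
\end{theorem}

The closest earlier results are due to Gonz\'alez-Sanz and Nutz \cite[Proposition 3.1]{GN26b}, who also treat a half-space, and to Wiesel and Xu \cite[Proposition 4.2]{WX26}. They show for $h=h_2$ that \emph{bounded} potentials $f,g$ solving \eqref{eq:entire} are constant. This hypothesis places the solution within a bounded distance of a given quadratic one. In those papers it comes from global estimates for smooth data. Most of our proof is spent on finding the quadratic polynomial in the first place.

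For the entropy, Theorem~\ref{thm:main} becomes, after a dilation, a characterisation of Gaussians by their Laplace transforms.

\begin{corollary}\label{cor:laplace}
Let $\phi,\chi\colon\R^d\to(0,\infty)$ be Borel functions satisfying
\[
\int_{\R^d} e^{x\cdot y}\chi(y)\dd y=\frac1{\phi(x)},\qquad \int_{\R^d} e^{x\cdot y}\phi(x)\dd x=\frac1{\chi(y)}
\]
almost everywhere. Then $\phi$ and $\chi$ agree almost everywhere with Gaussian functions.
\end{corollary}

We are not aware of an earlier proof even for $d=1$. A one-dimensional relative, with different marginals of which one is discrete, is the characterisation of the exponential function by Miles and Williamson \cite{MW86}.

Gaussians and Barenblatt profiles are known to govern the asymptotics of the optimal value of \eqref{problem} \cite{Pal24,GGM24}. Since Theorem~\ref{thm:main} needs no a priori estimate, it identifies the minimisers pointwise even when $T$ has no derivative around which to expand.

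\begin{theorem}\label{thm:profile}
Let $h=h_p$ with $p\in[1,\infty)$. Let $\lambda,\mu$ be compactly supported probability densities which are continuous and positive on open sets $U$ and $V$, respectively. Assume that $T$ restricts to a homeomorphism from $U$ onto $V$. For $x\in U$ set
\[
\varrho=\sqrt{\lambda(x)\mu(T(x))},\qquad \ell=\big(\e^2\varrho^{1-p}\big)^{\frac1{d(p-1)+2}}.
\]
There are points $y_\e=y_\e(x)$ and symmetric positive definite matrices $A=A_\e(x)$ with $\det A^2=\lambda(x)/\mu(T(x))$ such that, as $\e\to0$ and locally uniformly in $x\in U$, we have $y_\e\to T(x)$ and the following hold.
\begin{enumerate}
\item Locally uniformly in $(\xi,\zeta)\in\R^d\times\R^d$,
\[
\varrho\ell^d\,\frac{\mathrm d\pi_\e}{\mathrm d(\lambda\otimes\mu)}\big(x+\ell A^{-1}\xi,\ y_\e+\ell A\zeta\big)\to F(\kappa-|\xi-\zeta|^2).
\]
The conditional law of $\ell^{-1}A^{-1}(y-y_\e)$ given $x$ converges in total variation to $F(\kappa-|\zeta|^2)\dd\zeta$.
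\item If $p>1$, the set $S_\e(x)=\{y\colon(x,y)\in\supp\pi_\e\}$ satisfies
\[
B_{\sqrt\kappa-o(1)}\subset\ell^{-1}A^{-1}(S_\e(x)-y_\e)\subset B_{\sqrt\kappa+o(1)}.
\]
\item If $p\leq2$, then $A^{-1}\nabla T_\e(x)A^{-1}\to\Id$. In particular,
\[
\det\nabla T_\e(x)\to\lambda(x)/\mu(T(x)).
\]
\end{enumerate}
\end{theorem}

Suppose the densities vanish outside bounded open sets, on which they are continuous, bounded and bounded away from zero. Then the assumption on $T$ holds with $U,V$ equal to these sets if they are convex \cite{Caf92}, and with open subsets of full measure in general \cite{FK10}. The map $T$ need not be locally Lipschitz on $U$ \cite{Wan95}, which is why the matrices $A_\e$ must be allowed to degenerate.

For $p=2$ and $C^{1,\alpha}$ densities on smooth uniformly convex domains, these conclusions are proved in \cite[Theorem 1.2, Corollary 4.6]{GN26b} in the more precise form $y_\e=T(x)$, $A^2=\nabla T(x)$, together with boundary profiles. See also \cite[Theorem 5.1]{WX26}. Yang \cite{Yan26} treats general sparse regularisations and densities bounded above and below on convex sets. That work characterises convergence of the joint law of $x$ and the rescaled displacement, which is an averaged statement in $x$.

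The proof of Theorem~\ref{thm:main} has four parts. First, we compare the sublevel sets of the potentials with their polar bodies and show that they have the geometry of Monge--Amp\`ere sections. The potentials are not known to be convex, and both marginals have infinite mass, so neither a maximum principle nor an energy comparison is available at this stage. Second, we show that the normalised blow-downs solve the Monge--Amp\`ere equation, and we propagate the resulting flatness to every centre and every large scale. Two ideas here come from \cite{GK26}: the descent through affine changes of coordinates, and the choice of points of the plan at which the crossed densities are controlled.

Flatness still allows the normalising matrices to drift without converging. For the Monge--Amp\`ere equation such a drift is excluded by a comparison estimate with a power rate, as in \cite{CL03}. Condition \eqref{eq:integrable} supplies no rate. In the third part we obtain one by linearising at well-chosen scales, in the manner of P\'olya peaks. The limit is harmonic by a monotonicity argument of Barles--Souganidis type \cite{BS91}, which never differentiates $F$. This leaves a sublinear perturbation of \eqref{eq:model}. Finally, we remove the perturbation by the translation argument of Choquet and Deny \cite{CD60}.

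\cref{sec:prelim} contains notation and preliminary results. The first three parts of the proof occupy \cref{sec:sections,sec:flat,sec:decay}. Theorems~\ref{thm:main} and~\ref{thm:profile} are proved in \cref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $B_r(x)$ for an open ball, $B_r=B_r(0)$, $|D|$ for Lebesgue measure and $\omega_d=|B_1|$. The polar of $K\subset\R^d$ is $K^\circ=\{y\colon x\cdot y\leq1\text{ for all }x\in K\}$. Measures are identified with their densities. Constants $c,C>0$ may change from line to line.

Assumption~\ref{ass:h} is in force throughout. Thus $F$ is continuous and nondecreasing, it is strictly increasing on $\{F>0\}$, and $F(-\infty)=0$, $F(+\infty)=\infty$. A \emph{slack} is a function of the form
\[
\psi(x,y)=f(x)+g(y)-|x-y|^2=2x\cdot y-u(x)-v(y).
\]
We use both representations. Every slack satisfies
\begin{equation}\label{eq:fourpoint}
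\psi(x,y)+\psi(x',y')-\psi(x,y')-\psi(x',y)=2(x-x')\cdot(y-y').
\end{equation}
Given locally integrable densities $\lambda,\mu$, a \emph{solution for $(F,\lambda,\mu)$} is a continuous slack such that
\begin{equation}\label{eq:system}
\int F(\psi(x,\cdot))\dd\mu=1=\int F(\psi(\cdot,y))\dd\lambda\qquad\text{for all }x,y\in\R^d.
\end{equation}
The measure $F(\psi)\,\lambda\otimes\mu$ then has marginals $\lambda$ and $\mu$, and
\begin{equation}\label{eq:cheb}
\mu(\{\psi(x,\cdot)\geq t\})\leq1/F(t),\qquad\lambda(\{\psi(\cdot,y)\geq t\})\leq1/F(t).
\end{equation}
We measure long trajectories by
\[
\tau(\psi,r,r')=\sup_{x\in B_r}\int_{B_{r'}^c}F(\psi(x,\cdot))\dd\mu+\sup_{y\in B_r}\int_{B_{r'}^c}F(\psi(\cdot,y))\dd\lambda,
\]
always computed with the triple for which $\psi$ is a solution.

\subsection{Affine changes of coordinates}
A \emph{frame centred at $x_0$} is a map $\s=(M,x_0,y_0)$ of the form
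\[
\s(x,y)=(x_0+Mx,\ y_0+M^{-T}y),\qquad|\det M|=1.
\]
Frames form a group. If $\psi$ is a solution, so is $\psi\circ\s$, with the same $F$ and the transported densities. The dilation $\psi^R=R^{-2}\psi(R\,\cdot,R\,\cdot)$ is a solution for $(F^R,\lambda(R\,\cdot),\mu(R\,\cdot))$, where $F^R(t)=R^dF(R^2t)$. Under \eqref{eq:integrable}, monotonicity of $F$ gives, as $R\to\infty$,
\begin{equation}\label{eq:FR}
F^R(t)\to0\ \text{ for }t<0,\qquad F^R(t)\to\infty\ \text{ for }t>0.
\end{equation}

Set $q(x,y)=-|x-y|^2$ and $q_\s=q\circ\s^{-1}$. With $S=(MM^T)^{-1}$ we have
\[
q_\s(x,y)=-|S^{1/2}(x-x_0)-S^{-1/2}(y-y_0)|^2.
\]
Hence the functions \eqref{eq:model} are exactly the functions $\kappa+q_\s$, and the centre of $\s$ can be prescribed. If $|S-\Id|+|y_0-x_0|\leq\delta\leq\frac12$, then for $x,y,x_0$ in a bounded set
\begin{equation}\label{eq:linearise}
\begin{gathered}
q_\s(x,y)=q(x,y)+P(x)-P(y)+O(\delta^2),\\
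P(x)=-(x-x_0)\cdot(S-\Id)(x-x_0)-2(y_0-x_0)\cdot(x-x_0).
\end{gathered}
\end{equation}
We measure flatness by
\[
E(\psi,R)=R^{-2}\sup_{B_R\times B_R}|\psi-q|,\qquad\beta(\psi,x_0,R)=\inf_{\s\text{ centred at }x_0}E(\psi\circ\s,R).
\]
Both $R^2E$ and $R^2\beta$ are nondecreasing in $R$. \emph{Rotating} a frame means replacing $M$ by $MO$ with $O$ orthogonal. This does not change $E(\psi\circ\s,R)$.

\begin{lemma}\label{lem:frames}
There are dimensional constants $\eta_0\in(0,\frac1{100})$ and $C$ with the following property. Let $\psi$ be a slack, $\s=(M,0,y_0)$ and $R/2\leq R'\leq2R$. If $E(\psi,R)$ and $E(\psi\circ\s,R')$ are at most $\eta\leq\eta_0$, then after rotating $\s$,
\[
|M-\Id|+|y_0|/R\leq C\eta.
\]
\end{lemma}
\begin{proof}
We may take $R=1$. Applying \eqref{eq:fourpoint} to $(x,y_0)$ and $(0,0)$ gives
\[
\big||x|^2-|M^{-1}x|^2-2x\cdot y_0\big|\leq10\eta\qquad\text{if }\max(|x|,|M^{-1}x|)<\tfrac12.
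\]
The even part and homogeneity show that the singular values of $M$ are $1+O(\eta)$. The odd part then gives $|y_0|\leq C\eta$. We conclude by polar decomposition.
\end{proof}

An \emph{$\eta$-chain starting at radius $R$} is a finite or infinite sequence of frames $\s_0,\s_1,\dots$ with a common centre and $E(\psi\circ\s_j,2^jR)\leq\eta$. Given a chain, we write
\[
\s_j^{-1}(x,y)=2^jR\,(x^{(j)},y^{(j)}),\qquad Y_j=\{y\colon|y^{(j)}|<1\}.
\]

\begin{lemma}\label{lem:chain}
After decreasing $\eta_0$, the following hold for every $\eta_0$-chain, and also with the two variables exchanged.
\begin{enumerate}
\item The sets $Y_j$ increase, $|y^{(j)}|\leq(\frac35)^j|y^{(0)}|+\frac1{50}$ for all $y$, and $|y^{(0)}|\leq2\cdot3^j$ on $Y_j$.
\item If $|x^{(j)}|\leq\frac18$ and $y\in Y_{i+1}\setminus Y_i$ with $i\geq j$, then $\psi(x,y)\leq-4^{i-1}R^2$. Consequently,
\[
\int_{\bigcup_iY_i\setminus Y_j}F(\psi(x,y))\dd y\leq C\int_{|z|\geq2^{j-2}R}F(-|z|^2)\dd z.
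\]
\end{enumerate}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:frames} to $\psi\circ\s_j$ and $\s_j^{-1}\s_{j+1}$. For small $\eta_0$ it gives
\[
\big|2|y^{(j+1)}|-|y^{(j)}|\big|\leq\tfrac1{100}(1+|y^{(j)}|),
\]
and the same for $x$. This yields (i) by induction. In (ii) it yields $|x^{(i+1)}|\leq\frac18$ and $0.49\leq|y^{(i+1)}|<1$. Therefore
\[
\psi(x,y)\leq4^{i+1}R^2\big(\eta_0-(0.49-\tfrac18)^2\big)\leq-4^{i-1}R^2.
\]
Finally, $|Y_{i+1}|F(-4^{i-1}R^2)$ is at most a constant times the integral of $F(-|z|^2)$ over $\{2^{i-2}R\leq|z|\leq2^{i-1}R\}$.
\end{proof}

\subsection{The Monge--Amp\`ere equation}
A convex function $\varphi$ is an Alexandrov solution of $\det\nabla^2\varphi=w$ if $|\partial\varphi(D)|=\int_Dw$ for all compact $D$. We use two classical facts, for which we refer to \cite{Fig17,Gut16}. The second is only needed for Theorem~\ref{thm:profile}.
\begin{enumerate}[label=(MA\arabic*)]
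\item Every Alexandrov solution $\varphi\colon\R^d\to\R$ of $\det\nabla^2\varphi=1$ is a quadratic polynomial.
\item Let $\varphi\colon\R^d\to\R$ be convex. Suppose that near $x_*$ it is $C^1$, strictly convex, and an Alexandrov solution with $w$ bounded between positive constants. Then the sections
\[
Z_t=\{z\colon\varphi(x_*+z)-\varphi(x_*)-\nabla\varphi(x_*)\cdot z<t\}
\]
shrink to $\{0\}$ as $t\to0$. For small $t$ they satisfy $ct^{d/2}\leq|Z_t|\leq Ct^{d/2}$ and $Z_t+c(Z_{2t}-Z_{2t})\subset Z_{2t}$, with $c,C$ independent of $t$.
\end{enumerate}

\subsection{Qualitative theory of entire solutions}
\begin{lemma}\label{lem:qualitative}
Let $\psi=2x\cdot y-u(x)-v(y)$ be an entire solution. After changing $u,v$ on null sets, $\psi$ is a solution for $(F,1,1)$, the functions $u$ and $v$ are superlinear at infinity, and
\begin{equation}\label{eq:moments}
\int F(-\delta u)\dd x+\int F(-\delta v)\dd y<\infty\qquad\text{for every }\delta>0.
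\end{equation}
\end{lemma}
\begin{proof}
Fix $R>0$. Choose unit balls $D_0,\dots,D_d$ such that the convex hull of any points $x_i\in D_i$ contains $B_{R+1}$. For large $t$ we have $|D_i\cap\{u\leq t\}|>1/F(t)$ for all $i$. Let $y$ be a point at which the second equation in \eqref{eq:entire} holds. By Chebyshev's inequality there are $x_i\in D_i$ with $u(x_i)\leq t$ and $\psi(x_i,y)\leq t$. Hence
\begin{equation}\label{eq:superlinear}
v(y)\geq2\max_ix_i\cdot y-2t\geq2R|y|-2t.
\end{equation}

Now fix $x_i\in D_i$ at which the first equation holds, and set
\[
I(x,s)=\int F(2x\cdot y-s-v(y))\dd y.
\]
Let $|x|,|s|\leq R$. For large $|y|$ the integrand is at most $\sum_iF(\psi(x_i,y))$, and for bounded $y$ it is essentially bounded by \eqref{eq:superlinear}. So $I$ is finite and continuous. As a function of $s$ it decreases from $\infty$ to $0$, strictly where it is positive. Thus $I(x,\tilde u(x))=1$ defines a continuous function $\tilde u$, equal to $u$ almost everywhere. We treat $v$ in the same way. The bound \eqref{eq:superlinear} and its analogue for $u$ then hold everywhere.

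Finally, $\int F(-v)=I(0,0)<\infty$, and $v^{-d-1}$ is integrable near infinity. Iterating \eqref{eq:tail} gives \eqref{eq:moments} for $v$, and likewise for $u$.
\end{proof}

From now on, entire solutions are taken in this continuous version.

\section{Geometry of the sublevel sets}\label{sec:sections}
In this section we show that every entire solution has non-degenerate blow-downs in which no mass is lost.

\begin{proposition}\label{prop:blowdown}
Let $\psi$ be an entire solution. Then \eqref{eq:integrable} holds. For all large $t$ there are matrices $M_t$ with $|\det M_t|=1$ and $t^{-1/2}M_t^{-1}\to0$ as $t\to\infty$, such that the slacks
\[
\psi_t(x,y)=t^{-1}\psi(\sqrt t\,M_tx,\sqrt t\,M_t^{-T}y)
\]
are locally bounded, uniformly in $t$. Moreover, for each $r$ there is $r'$ with $\tau(\psi_t,r,r')\to0$ as $t\to\infty$.
\end{proposition}

\begin{proof}
Let $\bar u\leq u$ and $\bar v\leq v$ be the convex envelopes. They are finite and superlinear. The compact convex sets
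\[
K_t=\{\bar u\leq t\},\qquad L_t=\{\bar v\leq t\}
\]
contain any given ball once $t$ is large. In this proof $c,C$ depend only on $d$. Each step also holds with $u$ and $v$ exchanged.

Choose $m\geq1$ with $F(m-1)\geq d+1$, with $u,v\geq-m$, and with $u(0),v(0)\leq m$. By Carath\'eodory's theorem, each $x$ is a convex combination $\sum_{i=0}^d\theta_ix_i$ with $\sum\theta_iu(x_i)\leq\bar u(x)+1$. Put $\mathscr N_x=\bigcup_i\{\psi(x_i,\cdot)\geq m-1\}$. By \eqref{eq:cheb},
\begin{equation}\label{eq:young}
|\mathscr N_x|\leq1,\qquad2x\cdot y\leq\bar u(x)+v(y)+m\quad\text{for }y\notin\mathscr N_x.
\end{equation}
By \eqref{eq:moments} and dominated convergence,
\[
\sigma(t)\coloneqq\int F\big(-\tfrac14\max(t,u)\big)\dd x+\int F\big(-\tfrac14\max(t,v)\big)\dd y\to0\qquad\text{as }t\to\infty.
\]
We only consider $t\geq4m$ with $\sigma(t)\leq\frac12$.

\step{1. The polar of $K_t$} We claim that
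\begin{equation}\label{eq:polar}
\tfrac t8K_t^\circ\subset\{v\leq t\}.
\end{equation}
Let $y\in\frac t8K_t^\circ$. For $x\in K_t$ we have $2x\cdot y\leq t/4$. If $x\in s\,\partial K_t$ with $s>1$, convexity gives $\bar u(x)\geq st-(s-1)m\geq st/2$, so that $2x\cdot y\leq st/4\leq u(x)/2$. Suppose $v(y)>t$. Then for all $x$,
\[
\psi(x,y)\leq\max\big(\tfrac t4,\tfrac12u(x)\big)-u(x)-t\leq-\tfrac12\max(t,u(x)).
\]
Integrating $F(\psi(\cdot,y))$ gives $1\leq\sigma(t)$, a contradiction.

\step{2. The volume of $K_t$} We claim that
\begin{equation}\label{eq:volume}
|K_t|\leq Ct^{d/2}.
\end{equation}
Choose a simplex $\Sigma\subset K_t$ with $|\Sigma|\geq c|K_t|$ and let $\bar z$ be its barycentre. Let $\mathscr N$ be the union of the sets $\mathscr N_z$ over the vertices $z$ of $\Sigma$. By \eqref{eq:young},
\begin{equation}\label{eq:simplex}
2z\cdot y\leq v(y)+t+m\qquad\text{for }z\in\Sigma,\ y\notin\mathscr N.
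\end{equation}
Fix $x=\frac14(\bar z+z')$ with $z'\in\Sigma$, and let $y\notin\mathscr N$. Then \eqref{eq:simplex} and $u\geq-m$ give $\psi(x,y)\leq t-\frac12v(y)$.

If $\psi(x,y)\leq-t$, it follows that $\psi(x,y)\leq-\frac14\max(t,v(y))$. Such $y$ contribute at most $\frac12$ to $\int F(\psi(x,y))\dd y$.

If $\psi(x,y)>-t$, then $v(y)<4t$, so $2z\cdot y\leq6t$ for all $z\in\Sigma$. Moreover $2x\cdot y\geq-t-2m\geq-2t$, so $2\bar z\cdot y=8x\cdot y-2z'\cdot y\geq-14t$. Hence $y\in10t(\Sigma-\bar z)^\circ$.

Thus every point of $\frac14(\bar z+\Sigma)$ sends at least half of its mass to $\mathscr N\cup10t(\Sigma-\bar z)^\circ$. The second marginal is the Lebesgue measure, and $|\Sigma||(\Sigma-\bar z)^\circ|$ is the same for all simplices. Therefore
\[
\tfrac12\,4^{-d}|\Sigma|\leq d+1+Ct^d/|\Sigma|,
\]
which proves \eqref{eq:volume}.

\step{3. An Alexandrov-type estimate} We claim that
\begin{equation}\label{eq:alexandrov}
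|(K_{2t}-x_0)^\circ|\leq Ct^{-d/2}\qquad\text{for all }x_0\in K_t.
\end{equation}
Let $y\in\frac t4(K_{2t}-x_0)^\circ\setminus\mathscr N_{x_0}$ and $x\notin K_{4t}$. Then $x-x_0\in s\,\partial(K_{2t}-x_0)$ for some $s>1$, and convexity gives
\[
2(x-x_0)\cdot y\leq\tfrac12st\leq\tfrac12(u(x)-\bar u(x_0)).
\]
With \eqref{eq:young} at $x_0$ and $u(x)>4t$, we obtain $\psi(x,y)\leq t-\frac12u(x)\leq-\frac14\max(t,u(x))$. So $y$ receives at least half of its mass from $K_{4t}$. This gives
\[
(t/4)^d|(K_{2t}-x_0)^\circ|\leq1+2|K_{4t}|,
\]
and \eqref{eq:alexandrov} follows from \eqref{eq:volume}.

\step{4. Normalisation} Let $K$ be a convex body with $0$ in its interior and $|K||K^\circ|\leq C$. By John's theorem, after a linear map $K$ contains a ball of radius one and lies in $\overline B_{2d}$. Then $K^\circ$ contains $B_{1/(2d)}$ and has bounded volume, so by convexity $K^\circ\subset B_C$. In these coordinates $B_c\subset K\subset\overline B_{2d}$. In particular $c(K-K)\subset K$ and $|K||K^\circ|\geq c$.

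By \eqref{eq:volume} and \eqref{eq:alexandrov} this applies to $K=K_{2t}-x_0$ for every $x_0\in K_t$. As $x_0\in K-K$, we obtain a dimensional constant $\gamma\in(1,2)$ with
\begin{equation}\label{eq:growth}
\gamma K_t\subset K_{2t},\qquad\gamma L_t\subset L_{2t}.
\end{equation}
The choice $x_0=0$ shows that, for large $t$, the set $K_t$ is comparable to an ellipsoid centred at $0$ of volume $t^{d/2}$. Write this as $B_{c\sqrt t}\subset M_t^{-1}K_t\subset B_{C\sqrt t}$ with $|\det M_t|=1$. By \eqref{eq:polar}, $M_t^T\{v\leq t\}$ contains $B_{c\sqrt t}$. Its convex superset $M_t^TL_t$ has volume at most $Ct^{d/2}$ and so lies in $B_{C\sqrt t}$. Using \eqref{eq:polar} again with $u$ and $v$ exchanged, we arrive at
\begin{equation}\label{eq:john}
\begin{gathered}
B_{c\sqrt t}\subset M_t^{-1}\{u\leq t\}\subset M_t^{-1}K_t\subset B_{C\sqrt t},\\
B_{c\sqrt t}\subset M_t^T\{v\leq t\}\subset M_t^TL_t\subset B_{C\sqrt t}.
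\end{gathered}
\end{equation}

\step{5. Conclusion} Since $K_t$ eventually contains any ball, \eqref{eq:john} gives $t^{-1/2}M_t^{-1}\to0$. It also gives $|\{c^2u\leq s\}|\geq|B_{\sqrt s}|$ for large $s$. Hence \eqref{eq:integrable} follows from \eqref{eq:moments} and the layer-cake formula.

Set $u_t(x)=t^{-1}u(\sqrt tM_tx)$ and $v_t(y)=t^{-1}v(\sqrt tM_t^{-T}y)$. Both are at least $-1$. For $s=2^jt$ with $j\geq0$, \eqref{eq:growth} and \eqref{eq:john} give
\[
\{v\leq s\}\supset cL_s\supset c\gamma^jL_t,\qquad\{v\leq s\}\subset CsK_s^\circ\subset Cs\gamma^{-j}K_t^\circ.
\]
In the rescaled variables,
\[
B_{c\gamma^j}\subset\{v_t\leq2^j\}\subset B_{C2^j\gamma^{-j}},
\]
and likewise for $u_t$. So $u_t,v_t$ are locally bounded and superlinear, uniformly in $t$. Given $r$, we can therefore choose $r'$ such that $v_t(y)\geq1$ and $\psi_t(x,y)\leq-\frac12v_t(y)$ whenever $|x|\leq r$ and $|y|\geq r'$, and symmetrically. Then $\tau(\psi_t,r,r')\leq\sigma(t)\to0$.
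\end{proof}

\section{Large-scale flatness}\label{sec:flat}
We first identify limits of solutions as the regularisation disappears. No equicontinuity is assumed.

\begin{lemma}\label{lem:compact}
Assume \eqref{eq:integrable}. Let $R_k\to\infty$ and let $\psi_k$ be solutions for $(F^{R_k},\lambda_k,\mu_k)$, where $\lambda_k,\mu_k\to1$ locally uniformly. Suppose that for every $r$ there is $r'$ with
\begin{equation}\label{eq:tight}
\limsup_{k\to\infty}\sup_{B_r\times B_r}|\psi_k|<\infty,\qquad\tau(\psi_k,r,r')\to0.
\end{equation}
Then a subsequence of $\psi_k$ converges locally uniformly to $q_\s$ for some frame $\s$.
\end{lemma}

\begin{proof}
Write $F_k=F^{R_k}$ and $\psi_k=2x\cdot y-u_k-v_k$ with $u_k(0)=0$. Along a subsequence, $u_k$ and $v_k$ $\Gamma$-converge to locally bounded functions $u$ and $v$. That is, $\liminf u_k(x_k)\geq u(x)$ whenever $x_k\to x$, and $u_k(x_k)\to u(x)$ for some recovery sequence. We may also assume that $\pi_k=F_k(\psi_k)\lambda_k\otimes\mu_k$ converges vaguely to a measure $\pi$. By \eqref{eq:tight}, both marginals of $\pi$ are the Lebesgue measure and both projections of $\supp\pi$ are proper maps. Their images are closed and dense, hence all of $\R^d$.

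\step{1. Selection of good points} Let $(x,y)\in\supp\pi$ and let $x_k',y_k'$ be any sequences. We claim that there are $(x_k,y_k)\to(x,y)$ with
\begin{equation}\label{eq:select}
\psi_k(x_k,y_k)\geq-o(1),\qquad\psi_k(x_k',y_k)\leq o(1),\qquad\psi_k(x_k,y_k')\leq o(1).
\end{equation}
Indeed, for $\delta>0$ and $W=B_\delta(x)\times B_\delta(y)$ we have $\liminf\pi_k(W)>0$. The part of $W$ where $\psi_k\leq-\delta$ has $\pi_k$-measure at most $CF_k(-\delta)$. By \eqref{eq:cheb}, the pairs $(\xi,\zeta)$ with $\psi_k(x_k',\zeta)\geq\delta$ or $\psi_k(\xi,y_k')\geq\delta$ have $\pi_k$-measure at most $2/F_k(\delta)$. Both bounds tend to zero by \eqref{eq:FR}. Letting $\delta\to0$ slowly proves the claim.

\step{2. The limit is quadratic} Take for $x_k'$ a recovery sequence at an arbitrary point $x'$. Subtracting the first two inequalities in \eqref{eq:select} and passing to the limit, we find
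\[
u(x')\geq u(x)+2y\cdot(x'-x)\qquad\text{for }(x,y)\in\supp\pi.
\]
So $\varphi=u/2$ is convex and $y\in\partial\varphi(x)$ on $\supp\pi$. In the same way, $v$ is convex and $2x\in\partial v(y)$ on $\supp\pi$. Almost every $y$ belongs to $\partial\varphi(x)$ for at most one $x$. Hence, for compact $D$,
\[
|D|=\pi(D\times\R^d)=\pi(\R^d\times\partial\varphi(D))=|\partial\varphi(D)|.
\]
By (MA1), $\nabla\varphi(x)=A^2x+b$ with $A$ symmetric positive definite and $\det A=1$. The support of $\pi$ is the graph of this map, so $\nabla v(y)=2A^{-2}(y-b)$. Therefore $2x\cdot y-u(x)-v(y)=a+q_\s(x,y)$ for a frame $\s$ and a constant $a$, and $q_\s=0$ on $\supp\pi$.

\step{3. Uniform convergence} Fix $(x,y)\in\supp\pi$ and recovery sequences $x_k'\to x$, $y_k'\to y$. Combining \eqref{eq:select} with \eqref{eq:fourpoint} gives $a=\lim\psi_k(x_k',y_k')\leq0$.

Now let $x_k\to x$ be any convergent sequence. By \eqref{eq:system}, \eqref{eq:FR} and \eqref{eq:tight}, there is a bounded sequence $y_k$ with $\psi_k(x_k,y_k)\geq-o(1)$. Consequently,
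\[
u(x)\leq\liminf u_k(x_k)\leq\limsup u_k(x_k)\leq\sup_y\,(2x\cdot y-v(y))=u(x)+a.
\]
Thus $a=0$ and $u_k\to u$ locally uniformly. The argument for $v_k$ is the same.
\end{proof}

The next result carries flatness from one large scale to all smaller scales which are still large. We state it locally, as it is used for both theorems.

\begin{proposition}\label{prop:descent}
Assume \eqref{eq:integrable}. Let $\psi_k$ be solutions for $(F,\lambda_k,\mu_k)$ and let $\rho_k\to\infty$ satisfy
\begin{equation}\label{eq:top}
E(\psi_k,\rho_k)+\tau(\psi_k,\tfrac12\rho_k,\rho_k)+\sup_{B_{\rho_k}}\big(|\lambda_k-1|+|\mu_k-1|\big)\to0.
\end{equation}
Then $\beta(\psi_k,0,r_k)\to0$ whenever $r_k\to\infty$ and $r_k\leq\rho_k$.
\end{proposition}

\begin{proof}
Since $R^2\beta$ is monotone, it suffices to consider radii of the form $2^{-i}\rho_k$. Suppose that $\beta(\psi_k,0,r_k)\geq\eta$ along a subsequence, where $0<\eta\leq\eta_0$. We may take $r_k$ to be the largest radius of this form with this property. By \eqref{eq:top}, $\rho_k/r_k\to\infty$. By maximality, there is an $\eta$-chain $\s_0,\dots,\s_J$ centred at $0$ which starts at $R_k=2r_k$ and ends at $\rho_k$ with the identity frame. The chain depends on $k$, and $J\to\infty$.

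We verify the hypotheses of Lemma~\ref{lem:compact} for $\tilde\psi_k=(\psi_k\circ\s_0)^{R_k}$, whose variables are $(x^{(0)},y^{(0)})$. Given $r$, fix $j$ with $(3/5)^jr\leq1/10$. By Lemma~\ref{lem:chain}(i), points with $|x^{(0)}|,|y^{(0)}|\leq r$ satisfy $|x^{(i)}|,|y^{(i)}|\leq\frac18$ for $j\leq i\leq J$. The case $i=j$ gives $|\tilde\psi_k|\leq4^j$ on $B_r\times B_r$. The case $i=J$ shows that these points lie in $B_{\rho_k/2}$, so the rescaled densities tend to $1$ uniformly on $B_r$. Finally, Lemma~\ref{lem:chain} gives
\[
\tau(\tilde\psi_k,r,3^{j+1})\leq C\int_{|z|\geq2^{j-2}R_k}F(-|z|^2)\dd z+\tau(\psi_k,\tfrac12\rho_k,\rho_k)\to0.
\]
By Lemma~\ref{lem:compact}, $\beta(\psi_k,0,r_k)=\beta(\tilde\psi_k,0,\frac12)\to0$ along a subsequence. This is a contradiction.
\end{proof}

For an entire solution $\psi$ we define
\[
\beta(R)=\sup_{x_0\in\R^d}\beta(\psi,x_0,R).
\]
This quantity does not change when $\psi$ is composed with a frame.

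\begin{corollary}\label{cor:flat}
For every entire solution, $\beta(R)\to0$ as $R\to\infty$.
\end{corollary}
\begin{proof}
Let $x_k\in\R^d$ and $r_k\to\infty$. In the notation of Proposition~\ref{prop:blowdown}, choose $t_k\geq r_k^2$ so large that $t_k^{-1/2}M_{t_k}^{-1}x_k\to0$, and put $\rho_k=\sqrt{t_k}$. By Lemma~\ref{lem:compact}, a subsequence of $\psi_{t_k}$ converges to some $q_\s$. Composing with a convergent sequence of frames, we obtain frames $\s_k$ centred at $x_k$ such that $(\psi\circ\s_k)^{\rho_k}$ converges locally uniformly to $q$ and still satisfies \eqref{eq:tight}.

For each $r'$ and large $k$, these functions are at most $-\frac18$ on $B_{1/2}\times(B_{r'}\setminus B_1)$ and on $(B_{r'}\setminus B_1)\times B_{1/2}$. By \eqref{eq:FR} and \eqref{eq:tight}, the solutions $\psi\circ\s_k$ satisfy \eqref{eq:top}. Proposition~\ref{prop:descent} gives $\beta(\psi,x_k,r_k)\to0$ along the subsequence. As $x_k$ and $r_k$ were arbitrary, the claim follows.
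\end{proof}

\section{Decay of the flatness}\label{sec:decay}
We now make Corollary~\ref{cor:flat} quantitative. It matters that the exponent below is larger than one, since this leaves a sublinear error.

\begin{proposition}\label{prop:decay}
For every entire solution there are $C,R_0>0$ such that $\beta(R)\leq CR^{-3/2}$ for all $R\geq R_0$.
\end{proposition}

\begin{proof}
Fix $R_0\geq1$ such that $\beta\leq1$ on $[R_0,\infty)$. Suppose that $R^{3/2}\beta(R)$ is unbounded there.

\step{1. Choice of scales} Let $\bar\beta(R)=\sup_{R'\geq R}\beta(R')$. Choose $r_k\in[R_0,k]$ at which $R^{3/2}\bar\beta(R)$ is at least half of its supremum over $[R_0,k]$. Then choose $R_k\geq r_k$ and $x_k$ with
\[
\beta_k\coloneqq\beta(\psi,x_k,R_k)\geq\tfrac12\bar\beta(r_k).
\]
We have $R_k\to\infty$ and $\beta_kR_k^2\to\infty$, while $\beta_k\to0$ by Corollary~\ref{cor:flat}. Moreover $\beta(R)\leq2\beta_k$ for $R\geq r_k$, and $\beta(R)\leq4\beta_k(r_k/R)^{3/2}$ for $R_0\leq R\leq r_k$.

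Compose $\psi$ with a nearly optimal frame centred at $x_k$ and dilate by $R_k$. This gives solutions
\[
\psi_k(x,y)=q(x,y)+\beta_k\big(f_k(x)+g_k(y)\big),\qquad f_k(0)=0,
\]
for $(F_k,1,1)$, where $F_k=F^{R_k}$. They satisfy $\beta(\psi_k,0,1)=\beta_k$, $E(\psi_k,1)\leq2\beta_k$ and
\begin{equation}\label{eq:peak}
\beta(\psi_k,x_0,r)<5\beta_k\max(1,r^{-3/2})\qquad\text{for all }x_0\in\R^d,\ r\geq R_0/R_k.
\end{equation}
In particular, $\psi_k$ has an infinite $5\beta_k$-chain centred at $0$ which starts at radius $1$ with the identity frame. With $\kappa_k=\kappa/R_k^2=o(\beta_k)$, we have $\int F_k(\kappa_k-|z|^2)\dd z=1$.

\step{2. Compactness} By Lemma~\ref{lem:frames}, after rotations the $j$-th frame of the chain is within $C_j\beta_k$ of the identity. By \eqref{eq:linearise}, there are polynomials $P_j$ of degree at most two, depending on $k$, with $P_0=0$, $P_j(0)=0$ and
\[
|f_k(x)+g_k(y)-P_j(x)+P_j(y)|\leq6\cdot4^j\qquad\text{for }x,y\in B_{2^{j-1}},\ k\geq k(j).
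\]
Taking $y=0$ shows that $|P_{i+1}-P_i|\leq C4^i$ on $B_{2^{i-1}}$. Hence $|P_{i+1}-P_i|\leq C4^j$ on $B_{2^j}$ for $i<j$. Summing over $i$, we obtain
\begin{equation}\label{eq:loggrowth}
\limsup_{k\to\infty}\sup_{B_{2^{j-1}}}(|f_k|+|g_k|)\leq C(j+1)4^j.
\end{equation}

Now let $x_0$ range over a bounded set, on which constants may depend. By \eqref{eq:loggrowth}, the frame $\s=(\Id,x_0,x_0)$ satisfies $E(\psi_k\circ\s,1)\leq C\beta_k$. Starting from it, we repeat the argument with the frames that \eqref{eq:peak} provides at the radii $2^{-j}$. We obtain polynomials $Q_j$ of degree at most two with $Q_0=0$, $Q_j(x_0)=0$ and
\begin{equation}\label{eq:campanato}
|f_k(x)+g_k(y)-Q_j(x)+Q_j(y)|\leq C2^{-j/2}\qquad\text{for }x,y\in B_{2^{-j-1}}(x_0).
\end{equation}
This holds for $k\geq k(j)$, uniformly in $x_0$, and $C$ does not depend on $j$.

The choice $x=y=x_0$ shows that $f_k+g_k\to0$ locally uniformly. The choice $y=x_0$ gives $|Q_{i+1}-Q_i|\leq C2^{-i/2}$ on $B_{2^{-i-2}}(x_0)$, and so $|\nabla(Q_{i+1}-Q_i)|\leq C2^{i/2}$ on $B_{2^{-i}}(x_0)$. Summing over $i<j$ yields $|Q_j|\leq C2^{-j/2}$ on $B_{2^{-j}}(x_0)$. By \eqref{eq:campanato}, the oscillation of $f_k$ on $B_{2^{-j-1}}(x_0)$ is at most $C2^{-j/2}$ for $k\geq k(j)$. The Arzel\`a--Ascoli theorem gives a subsequence with
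\[
f_k\to\phi,\qquad g_k\to-\phi\qquad\text{locally uniformly}.
\]
By \eqref{eq:loggrowth}, $|\phi(x)|\leq C(1+|x|^2)\log(2+|x|)$.

\step{3. Level sets} Fix $\delta\in(0,\frac14)$ and let $x$ range over a bounded set. We claim that for large $k$,
\begin{gather}
\{\psi_k(x,\cdot)>-\delta\}\subset B_{2\sqrt\delta}(x),\label{eq:near}\\
\big||\{\psi_k(x,\cdot)>-s\}|-\omega_ds^{d/2}\big|\leq C\beta_ks^{d/2}\qquad\text{for all }s\geq\delta,\label{eq:far}
\end{gather}
where $C$ depends on $\delta$ and the bounded set. The same holds with the variables exchanged.

We use the chain from Step 1. By Lemma~\ref{lem:chain}(i), the sets $Y_j$ exhaust $\R^d$, and $|x^{(j)}|\leq\frac18$ for all $j\geq j_0$, with $j_0$ independent of $k$. Given $s\geq\delta$, let $j\geq j_0$ be minimal with $4^{j-1}\geq s$. Then $4^j\leq Cs$. By Lemma~\ref{lem:chain}(ii), the set $\{\psi_k(x,\cdot)>-s\}$ is contained in $Y_j$. In the volume-preserving coordinate $2^jy^{(j)}$ it therefore lies between the balls with centre $2^jx^{(j)}$ and radii $(s\pm5\beta_k4^j)^{1/2}$. This proves \eqref{eq:far}. For $s=\delta$ the set $Y_j$ is bounded independently of $k$, so \eqref{eq:near} follows from the locally uniform convergence $\psi_k\to q$.

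Let $\nu_k$ be the measure on $\R$ with $\nu_k((s,\infty))=F_k(-s)$. For every Borel function $w$,
\begin{equation}\label{eq:layer}
\int F_k(w(y))\dd y=\int_\R|\{w>-s\}|\dd\nu_k(s).
\end{equation}
In particular, \eqref{eq:integrable} gives
\begin{equation}\label{eq:smalltail}
\int_\delta^\infty\omega_ds^{d/2}\dd\nu_k(s)=\int F\big(-\max(\delta R_k^2,|z|^2)\big)\dd z\to0.
\end{equation}

\step{4. The limit is harmonic} Let $P$ be a polynomial of degree at most two such that $\phi-P$ has a strict maximum over $\overline B_r(x_*)$ at $x_*$, where $r<1$. We show that $\Delta P\geq0$. Set
\[
P_k(y)=\max_x\big(P(x)-\beta_k^{-1}|x-y|^2\big),\qquad\bar\psi_k(x,y)=\kappa_k+q(x,y)+\beta_k\big(P(x)-P_k(y)\big).
\]
Then $P_k\to P$ locally uniformly. Completing the square gives
\[
\bar\psi_k(x,y)=\kappa_k-|A_kx-A_k^{-1}(y-b_k)|^2,\qquad A_k^2=\Id-\tfrac12\beta_k\nabla^2P,\quad b_k=-\tfrac12\beta_k\nabla P(0).
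\]
With $D_k=\det A_k=1-\frac14\beta_k\Delta P+O(\beta_k^2)$, we have
\[
\int F_k(\bar\psi_k(x,y))\dd y=D_k,\qquad\int F_k(\bar\psi_k(x,y))\dd x=D_k^{-1}.
\]
The explicit formula shows that $\bar\psi_k$ also satisfies \eqref{eq:near} and \eqref{eq:far}. We use these with $\delta=r^2/16$.

Write $\psi_k-\bar\psi_k=\beta_k(w_k(x)-w_k'(y))$, where
\[
w_k=f_k-P,\qquad w_k'=-g_k-P_k+\kappa_k/\beta_k.
\]
Both functions converge locally uniformly to $\phi-P$. Let $m_k$ be the larger of their maxima over $\overline B_r(x_*)$. It is attained by one of them at a point $z_k$, and $z_k\to x_*$.

Suppose $m_k=w_k(z_k)$. Then $\psi_k(z_k,\cdot)\geq\bar\psi_k(z_k,\cdot)$ on $B_r(x_*)$. By \eqref{eq:near},
\[
\{\psi_k(z_k,\cdot)>-s\}\supset\{\bar\psi_k(z_k,\cdot)>-s\}\qquad\text{for all }s\leq\delta.
\]
For $s\geq\delta$ the volumes of these two sets differ by at most $C\beta_ks^{d/2}$, by \eqref{eq:far}. Thus \eqref{eq:layer} and \eqref{eq:smalltail} give $1\geq D_k-o(\beta_k)$.

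If instead $m_k=w_k'(z_k)$, then $\psi_k(\cdot,z_k)\leq\bar\psi_k(\cdot,z_k)$ on $B_r(x_*)$. The same reasoning gives $1\leq D_k^{-1}+o(\beta_k)$.

One of the two cases occurs infinitely often, and each implies $\Delta P\geq0$. At a strict minimum of $\phi-P$ all comparisons are reversed and we obtain $\Delta P\leq0$. So $\phi$ is harmonic in the viscosity sense, hence harmonic.

\step{5. Conclusion} In view of its growth, $\phi$ is a harmonic polynomial of degree at most two. The matrix $S_k=\exp(-\frac12\beta_k\nabla^2\phi)$ has determinant one, so $\s_k=(S_k^{-1/2},0,-\frac12\beta_k\nabla\phi(0))$ is a frame. By \eqref{eq:linearise}, uniformly on $B_2\times B_2$,
\[
q_{\s_k}(x,y)=q(x,y)+\beta_k(\phi(x)-\phi(y))+O(\beta_k^2)=\psi_k(x,y)+o(\beta_k).
\]
Hence $\beta_k=\beta(\psi_k,0,1)\leq E(\psi_k\circ\s_k,1)=o(\beta_k)$, a contradiction.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:profile}}\label{sec:proofs}

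\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under \eqref{eq:integrable}, the function $s\mapsto\int F(s-|z|^2)\dd z$ is finite and continuous. It increases from $0$ to $\infty$, strictly where it is positive. So $\kappa$ is well defined, and a change of variables shows that \eqref{eq:model} solves \eqref{eq:entire}. Conversely, let $\psi$ be an entire solution. Proposition~\ref{prop:blowdown} gives \eqref{eq:integrable}. It remains to show that $f$ and $g$ are constant after a change of frame.

\step{1. Sublinear growth} We claim that after a change of frame,
\begin{equation}\label{eq:sublinear}
|f(x)+g(y)|\leq C(1+|x-y|)^{1/2}\qquad\text{for all }x,y\in\R^d.
\end{equation}
Let $R_j=2^jR_0$ with $R_0$ large, and fix $x_0$. Proposition~\ref{prop:decay} gives frames $\s_j$ centred at $x_0$ with $E(\psi\circ\s_j,R_j)\leq CR_j^{-3/2}$. By Lemma~\ref{lem:frames}, after successive rotations,
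\[
\s_j^{-1}\s_{j+1}=\big(\Id+O(R_j^{-3/2}),\,0,\,O(R_j^{-1/2})\big).
\]
The errors decay geometrically. Hence $\s_j$ converges to a frame $\s$, and $\s_j^{-1}\s$ obeys the same bounds. This map moves points of $B_{R_j/2}\times B_{R_j/2}$ by $O(R_j^{-1/2})$, which changes $q$ by $O(R_j^{1/2})$. We conclude that
\begin{equation}\label{eq:centre}
|(\psi\circ\s-q)(x,y)|\leq C(1+|x|+|y|)^{1/2},
\end{equation}
with $C$ independent of $x_0$.

Change frame so that \eqref{eq:centre} holds with the identity in place of $\s$. For any $x_0$, let $\s=(M,x_0,y_0)$ be the frame constructed above. The polynomial $q_\s-q$ grows sublinearly, so it is constant. The constant is zero because $q_\s$ and $q$ both have maximum $0$. Thus $M$ is orthogonal and $y_0=x_0$. Taking $x=0$ in \eqref{eq:centre} now gives \eqref{eq:sublinear} at $x=x_0$.

\step{2. Uniform continuity} By \eqref{eq:sublinear}, $\psi$ is bounded above and
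\[
F(\psi(x,y)+1)\leq G(x-y),\qquad G(z)\coloneqq F(C-\tfrac12|z|^2)\in L^1(\R^d).
\]
Suppose $|x_k-x_k'|\to0$ and $f(x_k')-f(x_k)\geq2\delta$, where $0<\delta\leq1$. For each $R$ and large $k$, we have $\psi(x_k',\cdot)\geq\psi(x_k,\cdot)+\delta$ on $B_R(x_k)$. Using the equations at $x_k$ and $x_k'$ and letting $R\to\infty$, we find
\[
\int\big[F(\psi(x_k,y)+\delta)-F(\psi(x_k,y))\big]\dd y\to0.
\]
For every $a>0$, the function $F(t+\delta)-F(t)$ is bounded away from zero on the compact set $\{t\leq\sup\psi\colon F(t)\geq a\}$. So $F(\psi(x_k,x_k+\cdot))\to0$ in measure. These functions are dominated by $G$ and have integral one, which is impossible. Hence $f$ is uniformly continuous, and so is $g$.

\step{3. Translations} Fix $z\in\R^d$ and set
\[
m=\max\Big(\sup_x\,[f(x+z)-f(x)],\ \sup_y\,[g(y)-g(y+z)]\Big).
\]
This is finite by \eqref{eq:sublinear}. Choose points $x_k$ along which one of the two differences tends to $m$. By Step 2, a subsequence of $(f(\cdot+x_k)-f(x_k),\,g(\cdot+x_k)+f(x_k))$ converges locally uniformly to a pair $(\hat f,\hat g)$ satisfying \eqref{eq:sublinear}. Its slack $\hat\psi$ is an entire solution by dominated convergence. The functions $w=\hat f(\cdot+z)-\hat f$ and $w'=\hat g-\hat g(\cdot+z)$ are at most $m$, one of them equals $m$ at the origin, and
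\[
\hat\psi(x+z,y+z)-\hat\psi(x,y)=w(x)-w'(y).
\]

Suppose $w(x)=m$. The continuous functions $F(\hat\psi(x+z,\cdot+z))$ and $F(\hat\psi(x,\cdot))$ are then ordered and have the same integral, so they coincide. By strict monotonicity, $w'(y)=m$ whenever $F(\hat\psi(x,y))>0$. Likewise, $w'(y)=m$ implies $w(x)=m$ whenever $F(\hat\psi(x,y))>0$. The set $\{F(\hat\psi)>0\}$ is open and projects onto $\R^d$ in both variables. Therefore $\{w=m\}$ is nonempty, open and closed, and $w\equiv m$.

It follows that $\hat f(nz)-\hat f(0)=nm$ for all $n\in\mathbb N$, and \eqref{eq:sublinear} forces $m=0$. Since $z$ was arbitrary, $f$ and $g$ are constant. By \eqref{eq:entire} their sum is $\kappa$.
\end{proof}

For the second theorem we recall some facts about \eqref{problem} from \cite[Section 2.3 and Appendix A]{GK26}. There are continuous potentials satisfying \eqref{eq:system} on the supports, with $F(\cdot/\e^2)$ in place of $F$. They are Lipschitz there, uniformly in $\e$. We extend them to $\R^d$ through \eqref{eq:system}. For $p\leq2$ the corresponding functions $u_\e,v_\e$ are $C^1$ in the interiors of the supports. They are also convex on $\R^d$: the epigraph of $u_\e$ is a sublevel set of the convex function $(x,s)\mapsto\int F((2x\cdot y-s-v_\e(y))/\e^2)\dd\mu(y)$.

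\begin{proof}[Proof of Theorem~\ref{thm:profile}]
It suffices to consider sequences $\e_k\to0$ and $x_k\to x_*\in U$, and to find points and matrices for which the assertions hold along a subsequence. The locally uniform statement then follows by choosing $y_\e(x)$ and $A_\e(x)$ to minimise, up to $\e$, the sum of the errors in these assertions, with locally uniform convergence metrised. Set $y_*=T(x_*)$.

\step{1. The unregularised limit} On $\supp\lambda\times\supp\mu$ the slacks $\psi_{\e_k}$ are equi-Lipschitz, and $\min\psi_{\e_k}\leq\e_k^2h'(1)\leq\max\psi_{\e_k}$. Along a subsequence they converge uniformly there to $\psi_0=2x\cdot y-u_0-v_0$, and $\pi_{\e_k}$ converges weakly to a coupling $\pi_0$. Since $F(t/\e^2)$ tends to $\infty$ for $t>0$ and to $0$ for $t<0$, we have $\psi_0\leq0$, with equality on $\supp\pi_0$. So $\pi_0$ is the optimal plan, and $\psi_0(x,T(x))=0$ on $U$.

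Define $\varphi(x)=\max_{y\in\supp\mu}(x\cdot y-\frac12v_0(y))$. The zero set of $\psi_0$ lies in the graph of $\partial\varphi$, and
\[
\psi_0(x,y)=2\big(x\cdot y-\varphi(x)-\varphi^*(y)\big)\qquad\text{on }U\times V.
\]
On $U$ the map $T$ is a continuous and injective selection of $\partial\varphi$. So $\varphi$ is $C^1$ and strictly convex there, and each $y\in V$ is a subgradient only at $T^{-1}(y)$. Hence $\mu(T(D))=\lambda(D)$ for Borel sets $D\subset U$, and $\varphi$ is an Alexandrov solution of $\det\nabla^2\varphi=\lambda/\mu\circ T$ in $U$.

\step{2. A flat macroscopic scale} Let $r_n\to0$. We normalise the sections $Z_{r_n^2}$ by matrices $M_n$ with $(\det M_n)^2=\mu(y_*)/\lambda(x_*)$. By (MA2), this can be done so that $r_nM_n\to0$ and the convex functions
\[
\varphi_n(\xi)=r_n^{-2}\big(\varphi(x_*+r_nM_n\xi)-\varphi(x_*)-r_ny_*\cdot M_n\xi\big)
\]
are locally bounded. By continuity of the densities, every limit solves $\det\nabla^2\varphi_\infty=1$ on $\R^d$. By (MA1), after passing to a subsequence and adjusting $M_n$, we have $\varphi_n\to\frac12|\cdot|^2$ locally uniformly. The same then holds for $\varphi_n^*$, and the subdifferentials of both converge locally uniformly to the identity. In particular $\nabla\varphi_n(B_1)\supset B_{1/2}$, so the continuity of $T$ gives $r_nM_n^{-T}\to0$.

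In the coordinates $x=x_*+r_nM_n\xi$, $y=y_*+r_nM_n^{-T}\zeta$, we thus have $r_n^{-2}\psi_0\to q$ locally uniformly. For large $n$, the graph of $\partial\varphi_n$ avoids the set
\begin{equation}\label{eq:gap}
\{|\xi|\leq\tfrac23,\ |\zeta|\geq\tfrac56\}\cup\{|\zeta|\leq\tfrac23,\ |\xi|\geq\tfrac56\}.
\end{equation}
The part of $\supp\lambda\times\supp\mu$ described by \eqref{eq:gap} is compact. So $\psi_{\e_k}\leq-c_n<0$ there for $k\geq k(n)$, and the density of $\pi_{\e_k}$ with respect to $\lambda\otimes\mu$ is at most $F(-c_n/\e_k^2)$.

\step{3. Descent to the critical scale} Let $\varrho_k,\ell_k$ be the values of $\varrho,\ell$ at $(x_k,\e_k)$. Let $M_{n,k}$ be the positive multiple of $M_n$ with $(\det M_{n,k})^2=\mu(T(x_k))/\lambda(x_k)$. Define
\[
\psi_k(\xi,\zeta)=\ell_k^{-2}\psi_{\e_k}\big(x_k+\ell_kM_{n,k}\xi,\ y_*+\ell_kM_{n,k}^{-T}\zeta\big)+1_{p=1}\log(\varrho_k\ell_k^d).
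\]
Recall that $F(t)=e^{t-1}$ for $p=1$, and that $F$ is a multiple of $t_+^{1/(p-1)}$ for $p>1$. The choice of $\ell_k$ therefore gives $F(\psi_k)=\varrho_k\ell_k^dF(\psi_{\e_k}/\e_k^2)$ at corresponding points. So $\psi_k$ is a solution for $(F,\lambda_k,\mu_k)$, where $\lambda_k$ and $\mu_k$ are $\lambda/\lambda(x_k)$ and $\mu/\mu(T(x_k))$ in the new coordinates.

Let $n=n(k)\to\infty$ sufficiently slowly. By Step 2, \eqref{eq:top} holds with $\rho_k=r_n/\ell_k\to\infty$. By Proposition~\ref{prop:descent}, there is $R_*$ such that $\beta(\psi_k,0,R)<\eta_0$ for all $R\in[R_*,\rho_k]$ and all large $k$. We obtain an $\eta_0$-chain $\s_0,\dots,\s_J$ which starts at a radius in $[R_*,2R_*]$ and ends at $\rho_k$ with the identity frame. Replace $\psi_k$ by $\psi_k\circ\s_0$ and transport the densities accordingly. As in the proof of Proposition~\ref{prop:descent}, Lemma~\ref{lem:chain} shows that $\psi_k$ is locally bounded, that $\lambda_k,\mu_k\to1$ locally uniformly, and that
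\begin{equation}\label{eq:microtight}
\lim_{r'\to\infty}\limsup_{k\to\infty}\tau(\psi_k,r,r')=0\qquad\text{for every }r.
\end{equation}
If $p>1$, Lemma~\ref{lem:chain}(ii) and Step 2 give more. For every $r$ there is $r'$ such that, for large $k$,
\begin{equation}\label{eq:microsupport}
\psi_k<0\qquad\text{on }B_r\times(\supp\mu_k\setminus B_{r'})\text{ and on }(\supp\lambda_k\setminus B_{r'})\times B_r.
\end{equation}

\step{4. Identification of the limit} The potentials $u_k,v_k$ of $\psi_k$ are locally equi-Lipschitz. For $p=1$ this follows from convexity. For $p>1$, suppose that $u_k(\xi)-u_k(\xi')>2r'|\xi-\xi'|$ with $\xi,\xi'\in B_r$. Then $\psi_k(\xi',\cdot)>\psi_k(\xi,\cdot)$ on $B_{r'}$, which contradicts \eqref{eq:system} in view of \eqref{eq:microsupport}.

So a subsequence of $\psi_k$ converges locally uniformly. By \eqref{eq:microtight} the limit is an entire solution. By Theorem~\ref{thm:main}, after composing with a fixed frame centred at $0$,
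\begin{equation}\label{eq:microlimit}
\psi_k\to\kappa+q\qquad\text{locally uniformly}.
\end{equation}
Rotations preserve \eqref{eq:microlimit}. The total change of variables can therefore be written as $(x_k+\ell_kA_k^{-1}\xi,\ y_k+\ell_kA_k\zeta)$, with $A_k$ symmetric positive definite and of the required determinant. The point $y_k$ lies in the last ellipsoid of the chain, which shrinks to $y_*$. Now (i) follows from \eqref{eq:microlimit} and Scheff\'e's lemma, and (ii) follows from \eqref{eq:microsupport} and \eqref{eq:microlimit}.

\step{5. Second derivatives} Let $p\leq2$. Normalise so that $u_k\to|\xi|^2$ and $v_k\to|\zeta|^2-\kappa$. Since $\nabla^2u_k(0)=2A_k^{-1}\nabla T_{\e_k}(x_k)A_k^{-1}$, assertion (iii) follows once $u_k$ converges in $C^2$ near $0$.

For $p=1$, the function $e^{u_k}$ is the Laplace transform of a positive measure. It extends holomorphically to $\mathbb C^d$, with modulus at most $e^{u_k(\operatorname{Re}\xi)}$. By Montel's theorem, all derivatives converge.

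Let $p\in(1,2]$, and set
\[
I_k(\xi,s)=\int F(\omega_k)\mu_k\dd\zeta,\qquad\omega_k(\zeta)=2\xi\cdot\zeta-s-v_k(\zeta).
\]
We have $I_k(\xi,u_k(\xi))=1$, and the limit of $I_k$ has negative derivative in $s$ at $(0,0)$. By the implicit function theorem, it is enough to prove that $I_k$ converges in $C^2$ near $(0,0)$.

The functions $v_k$ are convex, and $C^1$ on any given ball for large $k$. So $\nabla v_k\to2\zeta$ locally uniformly. For small $(\xi,s)$ and $t\in[0,\kappa/2]$, the convex set $\{\omega_k>t\}$ is therefore uniformly bounded and contains a fixed ball around $0$. On its boundary the radial derivative of $\omega_k$ is bounded away from zero. Hence its radial function is $C^1$ in $(\xi,s)$ and converges together with these derivatives, uniformly in $t$ and in the direction. The densities $\mu_k$ are continuous on any given ball for large $k$ and converge locally uniformly. In polar coordinates, it follows that for every affine function $P$,
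\[
(\xi,s)\mapsto\int_{\{\omega_k>t\}}P\mu_k\dd\zeta
\]
converges in $C^1$, uniformly in $t\in[0,\kappa/2]$.

The first derivatives of $I_k$ have the form $\int F'(\omega_k)P\mu_k\dd\zeta$ with $P$ affine. As $p\leq2$, the distributional derivative $F''$ is a locally finite measure on $[0,\infty)$ which is smooth away from $0$. Cutting it off near $0$, we can write
\[
F'(\omega)=F_1(\omega)+\int_{[0,\kappa/2]}1_{\{\omega>t\}}\dd\nu(t),
\]
where $\nu$ is a finite measure and $F_1$ is smooth and vanishes on $(-\infty,0]$. The contribution of $F_1$ converges in $C^1$ by differentiation under the integral. The other contribution converges in $C^1$ by the previous paragraph. This proves (iii).
\end{proof}

\end{document}
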